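\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Decentralized Policy Improvement from One Bellman Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When cooperating agents update their policies independently, none of them can evaluate the joint update. Su and Lu (2022) bounded its effect on the return from below by a sum of terms, one for each agent. Their proof builds on the policy improvement theorem of TRPO. In this paper, we prove their bound directly from the definitions and Pinsker's inequality. The surrogate of an agent is itself a value function. Added to the old value function, it nearly solves the Bellman equation of the new joint policy, and the two terms of the residual give the two penalties in the bound. The proof takes a few lines, covers every number of agents and every discount factor, and gives a two-sided estimate for each agent with smaller constants.
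\end{abstract}

\section{Introduction}

In fully decentralized cooperative multi-agent reinforcement learning, agents share a reward but do not see each other's actions or policies. An agent can estimate the advantage of its own actions while the others keep their old policies. Since all agents change at once, it is not obvious what such estimates say about the new joint policy.

\citet{DPO} addressed this question with decentralized policy optimization (DPO). Their main theorem says that the joint improvement is at least the average of the individual surrogates, minus a square-root KL penalty and a KL penalty for each agent. Their proof has three stages. It quotes the theorem of \citet{TRPO}, which relates the improvement to a joint surrogate and has its own proof by coupling the old and new trajectories. It then compares the joint surrogate with each individual one. Finally, it separates the penalties by a chain of inequalities that includes Cauchy--Schwarz.

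In this paper, we replace these stages by \textbf{\textit{the computation of one Bellman residual}}. The proof uses no TRPO theorem, joint surrogate, coupling, or comparison of state distributions. It shows that the surrogate of \emph{each single agent} already approximates the joint improvement within the stated penalties, and the DPO bound is the average of these estimates.

The whole proof is in Sections~\ref{sec:prelim}--\ref{sec:surrogate}. The remainder of the paper discusses what the bound implies and is not needed for the proof.

\section{Related Work}

\textbf{Policy improvement bounds.} The standard analysis starts from the performance difference identity and then controls the change in the state distribution \citep{CPI,TRPO,CPO,TRM}. We use two ideas from the single-agent literature. The first is that the error of any guess for a value function is the discounted sum of its Bellman residuals; see, for example, the appendix of \citet{CPO}. The second is to correct the old value function to first order in the policy change. This underlies the perturbation proof in the appendix of \citet{TRPO} and the Taylor expansions of \citet{TayPO}, which are the closest in technique to our argument. Our contribution is to build the correction from the move of just one agent and to test it against the move of all agents.

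\textbf{Fully decentralized learning.} The bound studied here is Theorem~1 of \citet{DPO}. The comparison of product policies through Pinsker's inequality and the additivity of KL divergence is also part of their proof. DPO later appeared in journal form \citep{DPOjournal}, and the survey of \citet{survey} restates the bound. We compare with the proof in the 2022 preprint and know of no simpler earlier one. Related guarantees are given by \citet{Sun} for independent probability ratios, by \citet{TVPO} for a total variation penalty, and by \citet{PMD} for independent mirror descent in Markov potential games.

\section{Method}

After fixing notation, we write the surrogate of an agent as a value function. We then prove the bound and read off its consequences for the DPO update.

\subsection{Preliminaries}
\label{sec:prelim}

\textbf{Model.} There are $N\ge1$ agents, finite state and action spaces, a transition kernel $P$, a shared reward $r(s,\bm a)$, a discount factor $\gamma\in[0,1)$, and a fixed distribution of the initial state $s_0$. As in the analysis of \citet{DPO}, agents observe the state, and joint policies are products $\bm\pi(\bm a|s)=\prod_i\pi^i(a_i|s)$. The return is $J(\bm\pi)=\E_{\bm\pi}\sum_{t\ge0}\gamma^t r(s_t,\bm a_t)$. Finiteness is only a convenience: with bounded rewards, the proof applies to general spaces once sums and maxima are read as integrals and suprema.

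We write $\|\cdot\|$ for the maximum norm and $(PF)(s,\bm a)=\sum_{s'}P(s'|s,\bm a)F(s')$, so that $\|PF\|\le\|F\|$. Fix joint policies $\bm\pi_\old$ and $\bm\pi_\new$. Let $V_\old$ be the value function of $\bm\pi_\old$, let $A_\old=r+\gamma PV_\old-V_\old$ be its advantage, and put
\[
\Delta J=J(\bm\pi_\new)-J(\bm\pi_\old),\qquad M=\|A_\old\|,
\]
\[
d_i=\max_s\KL\big(\pi^i_\old(\cdot|s)\,\big\|\,\pi^i_\new(\cdot|s)\big),\qquad D=\sum_{i=1}^N d_i .
\]
We assume $D<\infty$, since an infinite penalty leaves nothing to prove.

\medskip\noindent
\textbf{Three averages.} For a function $f(s,\bm a)$, let $\Pi_\old f$, $\Pi_i f$ and $\Pi_\new f$ be the functions of $s$ obtained by averaging over $\bm a$ under
\[
\bm\pi_\old,\qquad(\pi^i_\new,\pi^{-i}_\old),\qquad\bm\pi_\new,
\]
respectively. In the middle policy only agent $i$ has moved. The Bellman equation for $V_\old$ reads $\Pi_\old A_\old=0$.

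KL divergence adds over independent coordinates. So at every state, the divergence from any policy in this list to a later one is at most $D$. Pinsker's inequality, $\sum_x|p(x)-q(x)|\le\sqrt{2\KL(p\|q)}$, therefore gives:
\begin{equation}
\text{any two of }\ \Pi_\old f,\ \Pi_i f,\ \Pi_\new f\ \text{ differ by at most }\varepsilon\|f\|,\quad\text{where }\varepsilon=\sqrt{2D}.
\label{eq:pinsker}
\end{equation}

\subsection{A Critic for the Surrogate}

The individual surrogate in DPO is
\[
\cL^i=\cL^i_{\bm\pi_\old}(\pi^i_\new)=\sum_s\rho_\old(s)\sum_{a_i}\pi^i_\new(a_i|s)\,\E_{a_{-i}\sim\pi^{-i}_\old(\cdot|s)}\big[A_\old(s,a_i,a_{-i})\big],
\]
where $\rho_\old(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\,|\,\bm\pi_\old)$. The inner sum is $(\Pi_iA_\old)(s)$. Thus $\cL^i$ is the return of the old policy for the reward $\Pi_iA_\old$. Let $U^i$ be the value function for that reward,
\[
U^i(s)=\E_{\bm\pi_\old}\Big[\sum_{t\ge0}\gamma^t(\Pi_iA_\old)(s_t)\,\Big|\,s_0=s\Big].
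\]
Then $\cL^i=\E\,U^i(s_0)$, and splitting off the term $t=0$ gives
\begin{equation}
U^i=\Pi_iA_\old+\gamma\,\Pi_\old PU^i .
\label{eq:critic}
\end{equation}

\subsection{Decentralized Surrogate}
\label{sec:surrogate}

Inequality \eqref{eq:dpo} below is Theorem~1 of \citet{DPO}, with its original constants.

\begin{theorem}
\label{thm:main}
Let $\tilde M=\frac{2M}{1-\gamma}$ and $C=\frac{4\gamma M}{(1-\gamma)^2}$. For any two joint policies and every agent $i$,
\begin{equation}
|\Delta J-\cL^i|\le\frac{\tilde M}{\sqrt2}\sqrt D+\frac C2D .
\label{eq:each}
\end{equation}
In particular,
\begin{equation}
J(\bm\pi_\new)-J(\bm\pi_\old)\ge\frac1N\sum_{i=1}^N\cL^i-\tilde M\sum_{i=1}^N\sqrt{d_i}-C\sum_{i=1}^Nd_i .
\label{eq:dpo}
\end{equation}
\end{theorem}

\begin{proof}
Take $F=V_\old+U^i$ as a guess for the value function of $\bm\pi_\new$. By \eqref{eq:critic}, its Bellman residual is
\begin{align}
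\delta:=\Pi_\new(r+\gamma PF)-F
&=\Pi_\new A_\old+\gamma\,\Pi_\new PU^i-U^i\notag\\
&=(\Pi_\new-\Pi_i)A_\old+\gamma\,(\Pi_\new-\Pi_\old)PU^i .
\label{eq:residual}
\end{align}
Along a trajectory of $\bm\pi_\new$ the terms in $F$ telescope, so
\begin{equation}
\E_{\bm\pi_\new}\sum_{t\ge0}\gamma^t\delta(s_t)=J(\bm\pi_\new)-\E\,F(s_0)=\Delta J-\cL^i .
\label{eq:telescope}
\end{equation}
Since $\Pi_\old A_\old=0$, \eqref{eq:pinsker} gives $\|\Pi_iA_\old\|\le\varepsilon M$, and hence $\|U^i\|\le\varepsilon M/(1-\gamma)$. Applying \eqref{eq:pinsker} to the two terms of \eqref{eq:residual}, we obtain
\[
|\Delta J-\cL^i|\le\frac{\|\delta\|}{1-\gamma}\le\frac{\varepsilon M}{1-\gamma}+\frac{\gamma\varepsilon^2M}{(1-\gamma)^2},
\]
which is \eqref{eq:each}. Averaging over $i$ and using $\sqrt D\le\sum_j\sqrt{d_j}$ gives \eqref{eq:dpo}.
\end{proof}

The sharp form of Pinsker's inequality serves only to improve the constants. With $\varepsilon=2\sqrt D$ the proof gives exactly $\tilde M$ and $C$, and this weaker form has a standard one-line proof from Cauchy--Schwarz and $\log x\le x-1$:
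\[
\Big(\sum|p-q|\Big)^2\le4\sum(\sqrt p-\sqrt q)^2=8\,\E_p\big[1-\sqrt{q/p}\,\big]\le4\KL(p\|q).
\]

\subsection{Algorithm}
\label{sec:algo}

In the exact DPO update, agent $i$ chooses $\pi^i_\new$ to maximize
\[
S_i=\tfrac1N\cL^i-\tilde M\sqrt{d_i}-Cd_i .
\]
Keeping the old policy gives $S_i=0$, so the maximizers satisfy $\Delta J\ge\sum_iS_i\ge0$ by \eqref{eq:dpo}. The successive returns are nondecreasing and bounded, and so they converge. This is the guarantee that \citet{DPO} draw from their theorem.

Our estimate of $U^i$ also exposes a limit of this guarantee. The policies behind $\Pi_\old$ and $\Pi_i$ differ only in agent $i$, so for this pair \eqref{eq:pinsker} holds with $\sqrt{2d_i}$ in place of $\varepsilon$. Hence
\begin{equation}
|\cL^i|\le\|U^i\|\le\frac{\tilde M}{\sqrt2}\sqrt{d_i}.
\label{eq:small}
\end{equation}
If $M>0$, it follows that $S_i<0$ whenever $\pi^i_\new\ne\pi^i_\old$. \textbf{\textit{The exact update therefore keeps every policy unchanged.}} This observation does not apply to the practical DPO algorithm, which replaces $\tilde M$ and $C$ by adaptive coefficients. Appendix~\ref{app:more} gives a decentralized bound whose exact maximization does make progress.

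\section{A Didactic Example}

One may ask whether even the correction $U^i$ can be dropped from the guess $F$. For $N\ge3$ it can. Telescoping with $F=V_\old$ gives the performance difference identity of \citet{CPI},
\begin{equation}
\Delta J=\E_{\bm\pi_\new}\sum_{t\ge0}\gamma^t(\Pi_\new A_\old)(s_t),
\label{eq:pdl}
\end{equation}
so $|\Delta J|\le\tilde M\sqrt{D/2}$ by \eqref{eq:pinsker}. Together with \eqref{eq:small}, this yields
\[
\Delta J-\frac1N\sum_i\cL^i\ge-\frac{1+1/N}{\sqrt2}\,\tilde M\sum_i\sqrt{d_i}.
\]
Since $4/3<\sqrt2$, the bound \eqref{eq:dpo} holds for $N\ge3$ even with $C$ replaced by $0$.

For $N\le2$ the term in $C$ is needed, so this shortcut cannot prove the full theorem. Give the second agent, if there is one, a single action, so that $\cL^2=d_2=0$. In every state, agent~1 picks $a_1\in\{-1,1\}$, with mean $0$ under the old policy and mean $\theta=0.1$ under the new one. For $n$ steps the reward is zero and the state records the actions. The game then enters an absorbing state $z$, where $z=1$ if the recorded actions average less than $\theta/2$ and $z=-1$ otherwise. From then on the reward is $za_1$.

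Here $V_\old=0$, $A_\old=r$, $M=1$ and $d_1=-\frac12\log(1-\theta^2)$, and
\[
(1-\gamma)\cL^1=\gamma^n\theta\,\E_{\bm\pi_\old}z,\qquad(1-\gamma)\Delta J=\gamma^n\theta\,\E_{\bm\pi_\new}z .
\]
Take $\gamma=1-n^{-2}$ and let $n\to\infty$. By the law of large numbers these quantities tend to $\theta$ and $-\theta$. Thus $(1-\gamma)(\Delta J-\frac1N\sum_i\cL^i)$ tends to $-(1+1/N)\theta\le-0.15$, whereas $(1-\gamma)\tilde M\sum_i\sqrt{d_i}=2\sqrt{d_1}<0.142$. For large $n$, the square-root penalty alone is too small.

\section{Conclusion}

We have proved the DPO lower bound by viewing one agent's surrogate as a value function and computing a single Bellman residual. The first term of the residual accounts for the moves of the other agents and gives the square-root penalty. The second accounts for the change in the next state and gives the KL penalty. Like the original theorem, the result assumes that agents observe the state.

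\appendix

\section{Additional Results}
\label{app:more}

The exact update in Section~\ref{sec:algo} stalls because of the square-root penalty. That penalty disappears if the surrogates are summed rather than averaged. The result below is independent of Theorem~\ref{thm:main}. Its proof uses the nonnegative KL estimator $x-1-\log x$ \citep{KLblog} and the chain rule for KL along trajectories, which \citet{TRM} use for single-agent bounds. A related improvement inequality, for independent natural policy gradient and with a coefficient of order $\sqrt N$, is due to \citet{PMD}.

\begin{theorem}
\label{thm:sum}
Let $K=\tilde M+C/4$. For any two joint policies,
\[
\Big|\Delta J-\sum_{i=1}^N\cL^i\Big|\le K\sum_{i=1}^Nd_i .
\]
\end{theorem}

\begin{proof}
Let $p,q$ be distributions with $\KL(p\|q)<\infty$. The weights $q-p-p\log(q/p)$, read as $q$ where $p=0$, are nonnegative and sum to $\KL(p\|q)$. So for every $f$,
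\begin{equation}
\big|\E_qf-\E_pf-\E_p[f\log(q/p)]\big|\le\|f\|\,\KL(p\|q).
\label{eq:log}
\end{equation}
On the support of $\bm\pi_\old$, put $\ell_i(s,\bm a)=\log\big(\pi^i_\new(a_i|s)/\pi^i_\old(a_i|s)\big)$, and let $h_i=\Pi_\old(A_\old\ell_i)$. At each state, apply \eqref{eq:log} to $f=A_\old$ and the policies $\bm\pi_\old$ and $(\pi^i_\new,\pi^{-i}_\old)$. This gives $\|\Pi_iA_\old-h_i\|\le Md_i$.

Next let $p$ and $q$ be the laws of $(s_0,\bm a_0,\dots,s_t,\bm a_t)$ under $\bm\pi_\old$ and $\bm\pi_\new$, and let $f=A_\old(s_t,\bm a_t)$. On the support of $p$ we have $\log(q/p)=\sum_{k\le t}\sum_i\ell_i(s_k,\bm a_k)$, so $\KL(p\|q)\le(t+1)D$. Under $p$, the variable $f$ has mean zero given everything before $\bm a_t$. Hence $\E_pf=0$, the terms with $k<t$ drop out, and $\E_p[f\log(q/p)]=\sum_i\E_p\,h_i(s_t)$. By \eqref{eq:log} and the estimate for $h_i$,
\[
\Big|\E_{\bm\pi_\new}A_\old(s_t,\bm a_t)-\sum_i\E_{\bm\pi_\old}(\Pi_iA_\old)(s_t)\Big|\le(t+2)MD .
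\]
Multiply by $\gamma^t$ and sum over $t$. The claim follows from \eqref{eq:pdl}, the definition of $\cL^i$, and $M\sum_{t\ge0}(t+2)\gamma^t=C/4+\tilde M$.
\end{proof}

Suppose that each agent independently maximizes $\cL^i-Kd_i$. The old policy scores $0$, so by Theorem~\ref{thm:sum} the return does not decrease. It increases strictly if, at some state with $\rho_\old(s)>0$, some agent has an action $a_i$ with $\pi^i_\old(a_i|s)>0$ and $\E_{a_{-i}\sim\pi^{-i}_\old}A_\old(s,a_i,a_{-i})>0$. Indeed, mixing $\pi^i_\old(\cdot|s)$ with weight $\eta$ on that action makes $\cL^i$ a positive multiple of $\eta$, while $d_i=O(\eta^2)$.

\end{document}
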